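# The Price of Dominant Strategies in Learning Auctions from Returning Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy, Cummings, Kumar, Morgenstern and Taggart learn Myerson's auction from returning bidders while keeping truthful bidding an approximate equilibrium. We determine what it costs to make truthful bidding an approximately *dominant* strategy. The seller sees bids but not identities, and charges each winner between zero and her bid. Each bidder belongs to one population, attends at most $k\ge2$ of the $T$ rounds, and sees only her own outcomes. For all independent value distributions with bounded densities on $[0,1]$, as $T$ grows and the incentive slack vanishes, the best revenue per round converges to that of *sequential posted prices in the best fixed order*. No algorithm does better even if it knows the distributions, and one that does not know them attains this limit. Learning also slows down. For two populations, one item and fixed $k$, the best worst-case bound on both slack and revenue loss, over all distributions on $[0,1]$, is $\tilde\Theta(T^{-1/3})$.

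## 1 Introduction

Much of the appeal of a second-price auction is that a bidder need not think about her rivals. This appeal does not survive repetition. Suppose a rival plans to bid zero tomorrow if he wins today, and to bid the maximum otherwise. Then it can pay to let him win today. The seller need not learn or announce anything for this to happen, because the rival knows whether he received the item.

Abernethy et al. [1] meet this obstacle when learning auctions from returning bidders. Their first algorithm keeps a differentially private estimate of the value distributions and runs Myerson's auction on it. For regular distributions, its revenue loss per round and its incentive slack can both be made $\tilde O(T^{-1/2})$. Differential privacy ordinarily gives approximate dominant strategies [19]. In their Section 3.1, however, they observe that rivals can react to allocations and payments. They therefore settle for a guarantee that holds when all other bidders are truthful. Their second algorithm hides outcomes with joint differential privacy, but its revenue bound has a loss that does not vanish.

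This paper shows how far the first guarantee can be strengthened. We work in their model, with a seller who sees only bids and charges each winner between zero and her bid. There are three results.

1. **A revenue ceiling (Theorem 7).** Fix distributions with bounded densities on $[0,1]$ and any $\gamma>0$. If the slack is small enough and $T$ is large enough, no approximately dominant-strategy algorithm beats the best fixed-order sequential posted prices by more than $\gamma$ per round. This holds even when the seller knows the distributions and nobody appears more than twice. With two uniform populations and one item, the ceiling is $15/16$ of Myerson's revenue.
2. **A matching algorithm (Theorems 5 and 6).** For arbitrary distributions on $[0,1]$, the posted-price revenue can be learned with slack and loss $\tilde O(T^{-1/3})$, the other parameters being fixed. The algorithm's allocations are not private.
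3. **A matching rate (Theorem 15).** With two populations, one item and two-point distributions, slack and loss cannot both be $o(T^{-1/3})$.

The three results share one idea. A bid may affect other bidders, provided that the effect cannot travel back to the bidder who placed it. A fixed order ensures this, and we show that no other method earns more in the limit. The seller also cannot reverse an order that he has used, so he must choose it before he lets the bidders compete.

**Related Work** Amin et al. [2] show that learning fails against a single patient buyer. Liu et al. [17] introduce bounded participation and use privacy to learn reserve prices. Deng et al. [7] obtain approximate equilibria from a two-phase algorithm, and Huh and Kandasamy [16] obtain exact Nash incentive compatibility for discrete types. These are guarantees about equilibria. We know of no earlier lower bound for dominant strategies in this model.

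Sequential posted prices are usually studied as simple approximations to the optimal auction [5, 24], through prophet inequalities [6, 15, 25, 26]. Related structures arise from other axioms. Satterthwaite and Sonnenschein [23] show that smooth, nonbossy, strategy-proof mechanisms have a locally acyclic influence relation. Pycia and Troyan [21] derive sequential prices from strong obvious strategy-proofness, and Goldberg and Hartline [14] derive posted prices from resistance to collusion. The gap between dominant strategies and ex post equilibrium is also central in the communication complexity of auctions [9, 22]. In our setting Myerson's auction has dominant strategies within each round, so the restriction comes entirely from repetition.

Truthfulness is known to force $T^{2/3}$ total regret in pay-per-click auctions [3, 8]. There the cause is bandit feedback, whereas our seller sees every bid. Our proofs borrow a scale-selection argument from [10, 13] and systematic sampling from [18].

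## 2 Model and Preliminaries

**The model** There are $T$ rounds and $n$ populations. Each round has one unit-demand bidder from each population and $J\le n$ identical items. Values and bids lie in $[0,1]$. The value profiles $\mathbf v^t$ are independent draws from $\mathbf D=D_1\times\dots\times D_n$. A *schedule* specifies which bidder represents each population in each round.

**Assumption 1.** *Each bidder belongs to one population and attends at most $k$ rounds, where $k\ge 2$. Every such schedule is possible.*

An *algorithm* $\mathcal A$ has a hidden random seed $\omega$. From $\omega$ and the bids of rounds $1,\dots,t$, it computes an allocation $x^t\in\{0,1\}^n$ with $\sum_i x_i^t\le J$, and payments with $0\le p_i^t\le b_i^tx_i^t$. Like the algorithms of [1], it does not see the schedule. A bidder observes only her own values, allocations and payments, and a *strategy* maps these observations to bids. Her utility is the sum of $v_i^tx_i^t-p_i^t$ over her rounds. All maps are measurable.

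We write $\mathrm{Rev}(\mathcal A;\mathbf D)$ for the expected revenue per round under truthful bidding, and $\mathrm{OPT}(\mathbf D)$ for the revenue of Myerson's auction [20].

**Dominant Strategies** The incentive requirement is the following.

**Definition 2** ($\eta$-DSIC)**.** *An algorithm is $\eta$-DSIC if, for every schedule, every bidder, every sequence of her values and all strategies of the other bidders, no strategy gives her expected utility more than $\eta$ above that of truthful bidding.*

By averaging, the same bound holds when the others' strategies are drawn jointly at random, independently of $\omega$. Our lower bounds use only bidders who attend at most twice and deviate in a single round.

**Sequential Posted Prices** Our benchmark fixes the order of the populations and lets prices depend on the remaining stock.

**Definition 3.** *A* plan *consists of an order of the populations and a price in $[0,1]\cup\{\infty\}$ for each position and each number of unsold items. While items remain, each bidder in turn buys at the stated price if her bid is at least that price. $\mathrm{SPM}(\mathbf D)$ is the largest expected revenue of a plan.*

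For the order $1,\dots,n$, let $V_i(s)$ be the best revenue from populations $i,\dots,n$ with $s$ items. Then $V_{n+1}\equiv0$, $V_i(0)=0$, and

$$V_i(s)=V_{i+1}(s)+\max_p\,(p-c)\Pr[v_i\ge p],\qquad c=V_{i+1}(s)-V_{i+1}(s-1)\ge0, \tag{1}$$

where the price $\infty$ contributes zero. We use the following standard properties of ironed virtual values, truncated below at zero.

**Fact 4** (Myerson [20])**.** *If each $D_i$ has a density, there are nondecreasing functions $\psi_i:[0,1]\to[0,1]$ such that:*

1. *$\mathbf E[v_iZ(v_i)-\int_0^{v_i}Z]\le \mathbf E[\psi_i(v_i)Z(v_i)]$ for every nondecreasing $Z:[0,1]\to[0,1]$;*
2. *$\max_p(p-c)\Pr[v_i\ge p]=\mathbf E(\psi_i(v_i)-c)^+$ for every $c\ge0$;*
3. *$\mathrm{OPT}(\mathbf D)$ is the expected sum of the $J$ largest $\psi_i(v_i)$.*

**Differential Privacy Background** A randomized map is $\epsilon$-differentially private if changing one input entry changes the probability of any event by a factor of at most $e^\epsilon$. For a vector of $\ell_1$-sensitivity $S$, adding independent Laplace noise of scale $S/\epsilon$ achieves this, and post-processing preserves it [11]. Changing one entry then moves the output law by at most $1-e^{-\epsilon}\le\epsilon$ in total variation. Changing $k$ entries moves it by at most $k\epsilon$.

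## 3 Approximate Dominant-Strategy Incentive Compatibility

Algorithm 1 first gathers bids in rounds where no bidder affects another. It then chooses one plan privately and keeps it. The random-price rounds and the dyadic counts [4, 12] are tools also used in [1], and the two-phase format is as in [7].

---
**Algorithm 1:** Fixed-Order Online Auction

**Parameters:** privacy $\epsilon$, horizon $T\ge2$. Let $T_1=\lceil T^{2/3}\rceil$, $d=\lceil\log_2T\rceil$ and $K=2^d$.

1. In each round $t\le T_1$, choose $J$ populations at random and offer them a uniformly random price. Record all $n$ bids.
2. For each population, count its bids in each dyadic subinterval of $[0,1]$ of length at least $1/K$. The intervals are half-open, except that those ending at $1$ are closed. Add independent Laplace noise of scale $2(d+1)/\epsilon$ to each count.
3. For each grid price $p\in\{0,1/K,\dots,(K-1)/K\}$, write $[p,1]$ as a disjoint union of at most $d+1$ such intervals. Let $\hat q_i(p)$ be the sum of their noisy counts divided by $T_1$, clipped to $[0,1]$.
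4. Among plans whose prices are grid prices or $\infty$, choose one that maximizes revenue when population $i$ accepts price $p$ with probability $\hat q_i(p)$. Run it in all remaining rounds.
---

Step 4 solves (1) for each order. It takes time polynomial in $T$ for fixed $n$.

### 3.1 Incentive and Revenue Guarantees

**Theorem 5.** *Under Assumption 1, Algorithm 1 is $k^2\epsilon$-DSIC. Truthful bidding is exactly dominant for a bidder who attends once.*

*Proof.* In every round, each bidder faces a price, possibly $\infty$, that does not depend on her current bid. This gives the second claim.

For the first, fix a schedule, a bidder, her values, the others' strategies and the coins of Step 1. In the first $T_1$ rounds, what each other bidder observes depends only on his own bids. A deviation therefore changes at most $k$ recorded bids, and it gains nothing in these rounds. The counts have sensitivity at most $2(d+1)$, so the plan is $\epsilon$-differentially private. The deviation moves its law by at most $k\epsilon$ in total variation.

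Now fix the plan, and consider the populations that precede the bidder's. Their outcomes in a round depend only on the plan and on their bids in that round. Their bids depend only on their own earlier observations. By induction on rounds, neither depends on our bidder's behavior except through the plan.

Hence the prices $\pi_t$ she faces after round $T_1$ are functions of the plan alone. Her utility in those rounds is at most $\sum_t(v^t-\pi_t)^+\in[0,k]$, with equality if she is truthful. Her expected gain is thus at most $k\cdot k\epsilon$. $\square$

The argument applies from any history onward. The Laplace noise is drawn after round $T_1$, and from then on truthful bidding is optimal for every realization. So truthful bidding is also an approximate perfect Bayesian equilibrium, as required in [1].

**Theorem 6.** *For every product distribution $\mathbf D$ on $[0,1]^n$, Algorithm 1 satisfies*

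$$\mathrm{Rev}(\mathcal A;\mathbf D)\ \ge\ \mathrm{SPM}(\mathbf D)-O\!\left(nJ\left(\frac1{T^{1/3}}+\frac{\log^3T}{\epsilon\,T^{2/3}}\right)\right).$$

The proof is in Appendix A. With $\epsilon=T^{-1/3}$, the slack is $k^2T^{-1/3}$ and the loss is $O(nJT^{-1/3}\log^3T)$.

## 4 Limits of Dominant-Strategy Incentive Compatibility

We now show that neither the benchmark nor the exponent in Theorem 6 can be improved.

**Theorem 7.** *Suppose that Assumption 1 holds and that each $D_i$ has a bounded density on $[0,1]$. For every $\gamma>0$ there are $\eta_0>0$ and $T_0$, depending only on $\mathbf D$, $J$ and $\gamma$, with the following property. For all $T\ge T_0$, every $\eta_0$-DSIC algorithm, even one that knows $\mathbf D$, satisfies*

$$\mathrm{Rev}(\mathcal A;\mathbf D)\le \mathrm{SPM}(\mathbf D)+\gamma .$$

The proof uses compactness, so we give no explicit values for $\eta_0$ and $T_0$. Since $\eta_0$ does not depend on $T$, taking $\epsilon=\eta/k^2$ in Theorems 5 and 6 yields an exact characterization.

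**Corollary 8.** *Under the hypotheses of Theorem 7,*

$$\lim_{\eta\downarrow0}\ \limsup_{T\to\infty}\ \sup_{\mathcal A\ \eta\text{-DSIC}}\mathrm{Rev}(\mathcal A;\mathbf D)=\mathrm{SPM}(\mathbf D),$$

*and the same holds with $\liminf$ in place of $\limsup$.*

**Remark.** For two uniform populations and one item, $\mathrm{OPT}=5/12$, while (1) gives $\mathrm{SPM}=25/64$. So a small enough constant slack already forces total regret linear in $T$ against the benchmark of [1]. The loss is always limited: for positive smooth densities, Yan [24] shows that $\mathrm{SPM}\ge(1-1/\sqrt{2\pi J})\,\mathrm{OPT}$.

For $J=1$, Fact 4 identifies $\mathrm{SPM}/\mathrm{OPT}$ with the ratio in the order-selection prophet problem for the variables $\psi_i(v_i)$. Conversely, as in [6], take any variable in $[0,1]$, with nonincreasing quantile function $g$. Let the value at quantile $q$ be $(1-\delta)q^{-1}\int_0^qg+\delta(1-q)$. This distribution has density at most $1/\delta$, and its $\psi$ is within $2\delta$ of $g$. Hence the worst ratio, over all $n$ and all bounded densities, is exactly the order-selection prophet constant. Recent preprints [25, 26] show that this equals the i.i.d. constant of Hill and Kertz [15], about $0.745$.

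### 4.1 The revenue ceiling

Both lower bounds start from the observation that a bidder can have almost no effect on her own future. Consider a bidder, the *target*, who attends only rounds $t<t'$. Fix the schedule and the others' possibly random strategies. Suppose she bids $b$ and then $w$. Let $X(w\mid b)$ be her probability of winning in round $t'$, and let $U(w\mid b)$ be her expected utility in that round if her value there is $w$.

**Lemma 9.** *If the algorithm is $\eta$-DSIC with $\eta\le1$, then for all $b,b',w\in[0,1]$,*

$$|U(w\mid b)-U(w\mid b')|\le8\sqrt\eta,\qquad \int_0^1|X(z\mid b)-X(z\mid b')|\,dz\le25\,\eta^{1/4}.$$

The reason is that the seller cannot tell whether she will return, so her first bid must be nearly optimal both with and without the second round. Lemmas 9, 10 and 11 are proved in Appendix B.

We would like to conclude that influence among the populations is acyclic. Two difficulties arise. First, the seller may draw a hidden random order once and keep it. This is $0$-DSIC, yet its average allocation rule can have cycles. Second, influence may have either sign, so the effects of cycles could cancel in expectation. We handle both by working with the *realized* rules over a block of rounds, and by sending a signal around each cycle *twice*, which produces a square.

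Fix $\mathbf D$, a bound $L\ge1$ on its densities, $\gamma>0$, and an $\eta$-DSIC algorithm with $\eta\le 1$. For each $i$, partition $[0,1]$ into finitely many *cells* on which $\psi_i$ varies by at most $\gamma/(4J)$, and discard cells of probability zero. A *box* is a product of $n$ cells. Let $\mu>0$ be the smallest probability of a box.

A *rule* $a$ assigns to each box $\beta$ a vector $a(\beta)\in[0,1]^n$ whose coordinates sum to at most $J$. The rules form a compact convex set. Writing $\beta(\mathbf v)$ for the box containing $\mathbf v$, define the linear function

$$W(a)=\mathbf E\sum_i\psi_i(v_i)\,a_i(\beta(\mathbf v)).$$

Under truthful bidding, round $t$ has the random rule

$$a^t(\beta)=\mathbf E[x^t\mid\omega,\mathbf v^1,\dots,\mathbf v^{t-1},\ \mathbf v^t\in\beta].$$

**Lemma 10.** *The expected revenue in round $t$ is at most $\mathbf E\,W(a^t)+\gamma/4+7nL\sqrt\eta$.*

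A *probe* $e=(i,j,\beta^+,\beta^-)$ consists of a *sender* population $i$, a *receiver* population $j\ne i$, and two boxes that differ only in coordinate $i$. Put $\Delta_e(a)=a_j(\beta^+)-a_j(\beta^-)$. A *loop* is a sequence of probes in which each receiver is the next sender, and the last receiver is the first sender. Define

$$\Phi(a)=\sum_{\text{loops }(e_1,\dots,e_m),\ m\le n}\ \ \prod_{\ell=1}^m\Delta_{e_\ell}(a)^2 .$$

**Lemma 11.** *If $\Phi(a)=0$, then $W(a)\le\mathrm{SPM}(\mathbf D)$.*

Each probe has an estimator under truthful bidding:

$$Y_t^e=\frac12\left(\frac{\mathbf 1[\mathbf v^t\in\beta^+]}{\mathbf D(\beta^+)}-\frac{\mathbf 1[\mathbf v^t\in\beta^-]}{\mathbf D(\beta^-)}\right)(2x_j^t-1).$$

It satisfies $|Y_t^e|\le1/\mu$ and $\mathbf E[Y_t^e\mid\omega,\mathbf v^1,\dots,\mathbf v^{t-1}]=\Delta_e(a^t)$.

**Lemma 12** (Relay)**.** *For every loop $(e_1,\dots,e_m)$, of any length, and all rounds $t_1<\dots<t_m$,*

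$$\Big|\mathbf E\prod_{\ell=1}^mY_{t_\ell}^{e_\ell}\Big|\le 25L\eta^{1/4}/\mu .$$

*Proof.* Let $\beta_\ell^\pm$ be the boxes of $e_\ell$. Consider an experiment with independent uniform signs $s_1,\dots,s_m$. In round $t_\ell$ the bids are drawn from $\mathbf D$ conditioned on $\beta_\ell^{s_\ell}$, and in other rounds they are drawn from $\mathbf D$. Let $y_\ell=1$ if the receiver of $e_\ell$ wins in round $t_\ell$, and $y_\ell=-1$ otherwise. Expanding the product and using independence of the value profiles gives

$$\mathbf E\prod_\ell Y_{t_\ell}^{e_\ell}=\mathbf E\prod_\ell s_\ell y_\ell. \tag{2}$$

We realize this experiment with legal strategies. Draw the following independently in advance:

- all bids outside the rounds $t_\ell$, from $\mathbf D$;
- in round $t_\ell$, a bid for each population other than the sender, from its distribution conditioned on its cell in $\beta_\ell^\pm$;
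- two candidate bids $c_\ell^+,c_\ell^-$ for that round's sender, conditioned on its two cells;
- uniform signs $s_1,r_2,\dots,r_m$.

The target is the sender in round $t_1$, where she bids $c_1^{s_1}$. She is also the receiver in round $t_m$, where we call her drawn bid $w$. For each $\ell<m$, another bidder is the receiver in round $t_\ell$ and the sender in round $t_{\ell+1}$. He observes $y_\ell$, sets $s_{\ell+1}=r_{\ell+1}y_\ell$, and bids $c_{\ell+1}^{s_{\ell+1}}$. Everyone else attends once. Because the probes form a loop, this schedule satisfies Assumption 1.

Given the seed and the drawn bids, $y_\ell$ is a function of $s_1,\dots,s_\ell$. So the map $(s_1,r_2,\dots,r_m)\mapsto(s_1,\dots,s_m)$ is a bijection. The signs $s_\ell$ are therefore uniform and independent of each other, the seed and the drawn bids, as the experiment requires. Moreover,

$$\prod_\ell s_\ell y_\ell=r_2\cdots r_m\,s_1y_m .$$

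Condition on everything drawn in advance except $s_1$ and $w$. This fixes all strategies but the target's. The conditional mean of $s_1y_m$ is then $\mathbf E_w[X(w\mid c_1^+)-X(w\mid c_1^-)]$. The density of $w$ is at most $L/\mu$, so Lemma 9 and (2) give the bound. $\square$

For an interval $B$ of rounds, let $a^B$ and $Y_B^e$ be the averages of $a^t$ and $Y_t^e$ over $t\in B$.

**Lemma 13.** *There is a constant $C=C(\mathbf D,J,\gamma)$ such that the following holds. Let $H\ge1$ be an integer, $N=H(2n)^H$, $T\ge N$ and $T'=N\lfloor T/N\rfloor$. The first $T'$ rounds have a deterministic partition into intervals of equal length such that, for an independent uniformly chosen part $B$,*

$$\mathbf E\,\Phi(a^B)\le C(\eta^{1/4}+H^{-1/2}).$$

*Proof.* Let $Y_B$ be the vector $(Y^e_B)_e$. Then $\|Y_B\|_2^2\le M$, where $M$ is the number of probes divided by $\mu^2$. For $0\le u\le H$, partition the first $T'$ rounds into intervals of length $N/(2n)^u$. Let $E_u\in[0,M]$ be $\mathbf E\|Y_B\|_2^2$ for a uniform part $B$ of this partition.

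For $u<H$, each part $B$ splits into $2n$ consecutive parts $B_1,\dots,B_{2n}$ of the next partition, and

$$E_{u+1}-E_u=\frac1{2n}\sum_{\ell=1}^{2n}\mathbf E\|Y_{B_\ell}-Y_B\|_2^2 .$$

Choose $u<H$ for which this difference is at most $M/H$. The variables $Y_t^e-\Delta_e(a^t)$ are martingale differences of variance at most $\mu^{-2}$, and $|B|\ge H$. Hence, for all $e$ and $\ell$,

$$\mathbf E\,|Y_{B_\ell}^e-\Delta_e(a^B)|\le\sqrt{2nM/H}+\frac1{\mu\sqrt H}. \tag{3}$$

Take a loop $(e_1,\dots,e_m)$ with $m\le n$ and traverse it twice, setting $e_{m+\ell}=e_\ell$. The quantity $\mathbf E\prod_{\ell=1}^{2m}Y_{B_\ell}^{e_\ell}$ is an average of expectations covered by Lemma 12. So it is at most $25L\eta^{1/4}/\mu$.

Replace its factors one at a time by $\Delta_{e_\ell}(a^B)$. All factors are at most $1/\mu$ in absolute value, so the expectation changes in total by at most $2n\mu^{-2n}$ times the right side of (3). The resulting product is $\prod_{\ell=1}^m\Delta_{e_\ell}(a^B)^2$. Summing over the finitely many loops proves the lemma. $\square$

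*Proof of Theorem 7.* The rules with $W(a)\ge\mathrm{SPM}(\mathbf D)+\gamma/4$ form a compact set. By Lemma 11, the continuous function $\Phi$ is positive on it. Since $W\le J$, there is a finite $\Lambda=\Lambda(\mathbf D,J,\gamma)$ such that every rule satisfies

$$W(a)\le\mathrm{SPM}(\mathbf D)+\gamma/4+\Lambda\Phi(a).$$

By linearity, the average of $\mathbf E\,W(a^t)$ over $t\le T'$ is $\mathbf E\,W(a^B)$. The last $T-T'$ rounds earn at most $JN$ in total. Lemmas 10 and 13 now give

$$\mathrm{Rev}(\mathcal A;\mathbf D)\le\mathrm{SPM}(\mathbf D)+\frac\gamma2+7nL\sqrt\eta+\Lambda C(\eta^{1/4}+H^{-1/2})+\frac{JN}T .$$

Choose $H$ large, then $\eta_0$ small and $T_0\ge N$ large, so that the last three terms total at most $\gamma/2$. $\square$

A fixed order protects a bidder because she always returns to the same position. If she may return elsewhere, the seller gains nothing from competition. The following is proved in Appendix B.2.

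**Corollary 14.** *Suppose a bidder may represent different populations in different rounds, still attending at most $k\ge2$ rounds. For bounded densities, Corollary 8 then holds with $\mathrm{SPM}(\mathbf D)$ replaced by the sum of the $J$ largest monopoly revenues $\max_p p\Pr[v_i\ge p]$.*

### 4.2 The learning rate

Let $n=2$, $J=1$ and $\lambda=T^{-1/3}/30$. Population $i$ has value $1$ with probability $q_i$ and value $1/2$ otherwise. Let $\mathbf D^1$ have $(q_1,q_2)=(\frac14-\lambda,\frac14)$, and let $\mathbf D^2$ swap the two populations.

Under $\mathbf D^1$, it is optimal to offer population 2 the price $1$ and then population 1 the price $1/2$. Under $\mathbf D^2$ the roles are reversed. In both cases $\mathrm{SPM}=\mathrm{OPT}=5/8$, so the next bound holds against either benchmark.

**Theorem 15.** *Let Assumption 1 hold and let $T\ge8$. Suppose $\mathcal A$ is $\eta$-DSIC with $\eta\le10^{-4}$, and let $\eta_1\in[0,\eta]$ bound the gain of a bidder who attends once. Then*

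$$\eta_1+\max_{\mathbf D\in\{\mathbf D^1,\mathbf D^2\}}\big(\mathrm{SPM}(\mathbf D)-\mathrm{Rev}(\mathcal A;\mathbf D)\big)\ \ge\ 10^{-6}\,T^{-1/3}.$$

In particular, the slack plus the worst-case loss of any algorithm is at least $10^{-6}T^{-1/3}$. For fixed $k$, Algorithm 1 matches this up to logarithmic factors. If each round's auction is exactly truthful on its own, as in the first algorithm of [1], then $\eta_1=0$. The loss is then $\Omega(T^{-1/3})$ even with the constant slack $10^{-4}$.

The proof is in Appendix B.3. A seller with smaller loss must let the populations compete before he can distinguish the two instances. With constant probability he uses the wrong order, and he must later reverse it. A bidder who came first under the old order can then signal to a rival who comes first under the new one.

## A Omitted Proofs for Section 3

*Proof of Theorem 6.* Restricting (1) to grid prices and $\infty$ costs at most $1/K$ in each step. Indeed, if $p-c\ge1/K$ we round $p$ down, which does not lower the acceptance probability, and otherwise we use $\infty$. The right side of (1) is monotone in $V_{i+1}$ and commutes with adding a constant to it. So these losses add, and the best grid plan earns at least $\mathrm{SPM}(\mathbf D)-n/K$.

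Let $\tau_i$ be the largest error $|\hat q_i(p)-\Pr[v_i\ge p]|$ on the grid. By the Dvoretzky–Kiefer–Wolfowitz inequality, the largest sampling error exceeds $z$ with probability at most $2e^{-2T_1z^2}$. Its mean is therefore at most $2/\sqrt{T_1}$. The largest absolute value among $2K-1$ independent Laplace variables of scale $\sigma$ has mean at most $\sigma(1+\ln 2K)\le\sigma(d+2)$. Clipping only reduces error, so

$$\mathbf E\,\tau_i\le\frac2{\sqrt{T_1}}+\frac{2(d+2)^3}{\epsilon T_1}.$$

Run any grid plan once with the true acceptance probabilities and once with the estimates. The two runs can be coupled to differ with probability at most $\sum_i\tau_i$. Their expected revenues thus differ by at most $J\sum_i\tau_i$, and the chosen plan is within $2J\sum_i\tau_i$ of the best grid plan. Including the first $T_1$ rounds, the loss per round is at most

$$\frac{JT_1}T+\frac nK+2J\sum_i\mathbf E\,\tau_i ,$$

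which is the stated bound. $\square$

## B Omitted Proofs for Section 4

### B.1 Approximate envelope arguments

Call a measurable function $X:[0,1]\to[0,1]$ a *$\xi$-slope* of $U:[0,1]\to\mathbb R$ if

$$U(w)\ge U(v)+(w-v)X(v)-\xi\quad\text{for all }v,w\in[0,1].$$

When $X$ and $U$ are a bidder's allocation probability and truthful utility, this says that a bidder with value $w$ gains at most $\xi$ by bidding $v$.

**Lemma 16.** *If $X$ and $X'$ are $\xi$-slopes of $U$, there is a nondecreasing $Z:[0,1]\to[0,1]$ such that $\int_0^1|X-Z|$ and $\int_0^1|X'-Z|$ are at most $3\sqrt\xi$, and*

$$\Big|U(w)-U(v)-\int_v^wZ\Big|\le\xi\quad\text{for all }v,w\in[0,1].$$

*Proof.* For $w\in\mathbb R$, let $\tilde U(w)$ be the supremum of $U(v)+(w-v)X(v)$ and $U(v)+(w-v)X'(v)$ over $v\in[0,1]$. Then $\tilde U$ is convex, its right derivative $Z$ takes values in $[0,1]$, and $U\le\tilde U\le U+\xi$ on $[0,1]$. This gives the last claim.

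For $\delta>0$ we have $\tilde U(v\pm\delta)\ge\tilde U(v)\pm\delta X(v)-\xi$. By convexity,

$$Z(v-\delta)-\xi/\delta\le X(v)\le Z(v+\delta)+\xi/\delta .$$

So $|X(v)-Z(v)|\le Z(v+\delta)-Z(v-\delta)+\xi/\delta$, whose integral over $[0,1]$ is at most $2\delta+\xi/\delta$. Take $\delta=\sqrt\xi$, or let $\delta\downarrow0$ if $\xi=0$. The same argument applies to $X'$. $\square$

*Proof of Lemma 9.* Let $X_0(b)$ and $U_0(b)$ be the target's winning probability and expected utility in round $t$ when her value and bid are $b$. These do not change if a new bidder replaces her in round $t'$. Definition 2 for that schedule shows that $X_0$ is an $\eta$-slope of $U_0$.

In the original schedule, give her values $(v,w)$ and consider the deviation $(b,w)$. This shows that $X_0$ is also an $\eta$-slope of $b\mapsto U_0(b)+U(w\mid b)$. By Lemma 16, the increment of each of these two functions from $b$ to $b'$ is within $\eta+3\sqrt\eta\le4\sqrt\eta$ of $\int_b^{b'}X_0$. Subtracting gives the first bound.

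Deviations in round $t'$ alone show that $X(\cdot\mid b)$ is an $\eta$-slope of $U(\cdot\mid b)$, and likewise for $b'$. By the first bound, both $X(\cdot\mid b)$ and $X(\cdot\mid b')$ are $17\sqrt\eta$-slopes of $U(\cdot\mid b)$. Lemma 16 bounds their $L^1$ distance by $6\sqrt{17}\,\eta^{1/4}\le25\eta^{1/4}$. $\square$

*Proof of Lemma 10.* Let $X(v)$ and $U(v)$ be the winning probability and expected utility of population $i$ in round $t$ with value and bid $v$, when all other bids are drawn from $\mathbf D$. Definition 2 for a bidder who attends once shows that $X$ is an $\eta$-slope of $U$. Also $U(0)=0$.

Take $Z$ from Lemma 16, so that $\mathbf E|X(v_i)-Z(v_i)|\le3L\sqrt\eta$. By Fact 4(1),

$$\mathbf E\,p_i^t=\mathbf E[v_iX(v_i)-U(v_i)]\le\mathbf E\Big[v_iZ(v_i)-\int_0^{v_i}Z\Big]+3L\sqrt\eta+\eta\le\mathbf E[\psi_i(v_i)X(v_i)]+7L\sqrt\eta .$$

Sum over $i$. At most $J$ bidders win, and each $\psi_i$ varies by at most $\gamma/(4J)$ on a cell. Hence $\mathbf E\sum_i\psi_i(v_i^t)x_i^t\le\mathbf E\,W(a^t)+\gamma/4$. $\square$

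### B.2 Acyclic rules

*Proof of Lemma 11.* Draw an arc $i\to j$ if some probe with sender $i$ and receiver $j$ has $\Delta_e(a)\ne0$. A simple directed cycle would give a positive term of $\Phi(a)$, so this graph is acyclic. Relabel the populations so that every arc goes from a smaller index to a larger one. Changing one cell at a time shows that $a_j$ depends only on the cells of populations $1,\dots,j$.

Draw $\theta$ uniformly from $[0,1)$ and put $S_j=\sum_{i\le j}a_i(\beta(\mathbf v))$. Select population $j$ if $[S_{j-1},S_j)$ meets $\theta+\mathbb Z$. Given $\mathbf v$, this selects $j$ with probability $a_j(\beta(\mathbf v))$. It selects at most $J$ populations, because $S_n\le J$. The decision about $j$ uses only $\theta$ and $v_1,\dots,v_j$.

So $W(a)$ is the expected reward of an online policy that collects at most $J$ of the independent rewards $\psi_1(v_1),\dots,\psi_n(v_n)$. By backward induction, the best such policy has value $V_1(J)$, where

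$$V_i(s)=V_{i+1}(s)+\mathbf E\big(\psi_i(v_i)-V_{i+1}(s)+V_{i+1}(s-1)\big)^+ .$$

By Fact 4(2), this is the recursion (1). Hence $W(a)\le V_1(J)\le\mathrm{SPM}(\mathbf D)$. $\square$

*Proof of Corollary 14.* Lemma 9 never uses that the target stays in one population. In Lemma 12, the loop condition serves only to keep each bidder in one population. So that lemma now holds for the sequence $(e,e)$, for every probe $e$. Lemma 13 then holds with $\Phi(a)=\sum_e\Delta_e(a)^2$.

If this $\Phi$ vanishes, each $a_j$ depends only on the cell of $j$. The maxima $\alpha_j=\max_\beta a_j(\beta)\le1$ are then attained on a common box, so $\sum_j\alpha_j\le J$. Thus $W(a)\le\sum_j\alpha_j\mathbf E\,\psi_j(v_j)$. By Fact 4(2) with $c=0$, this is at most the sum of the $J$ largest monopoly revenues. The proof of Theorem 7 now gives the upper bound.

For the matching algorithm, restrict Step 4 to plans that offer stock-independent prices to $J$ populations and $\infty$ to the rest. Each outcome then depends only on the plan and the bidder's own bid. The proofs of Theorems 5 and 6 apply with this benchmark. $\square$

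### B.3 Proof of Theorem 15

**Revenue loss in one round.** Fix one of the two instances and a round $t$, under truthful bidding. Define virtual values $\phi_i(1)=1$ and $\phi_i(\frac12)=(\frac12-q_i)/(1-q_i)$. Direct calculation gives the following.

- We have $\phi_i(\frac12)\in[\frac13,\frac12]$ and $\mathbf E\max_i\phi_i(v_i)=5/8$.
- Under $\mathbf D^1$, $\phi_1(\frac12)-\phi_2(\frac12)\ge2\lambda/3$.
- Each of the four value profiles has probability at least $1/32$, and $(\frac12,\frac12)$ has probability at least $1/2$.

Let $X_i(v_1,v_2)$ and $U_i(v_1,v_2)$ be the expected allocation and utility of population $i$ in round $t$, given that round's profile. A bidder who attends once, has value $1$ and bids $\frac12$ pays at most $\frac12$ when she wins. So for $b\in\{\frac12,1\}$,

$$\sigma(b):=U_1(1,b)-\tfrac12X_1(\tfrac12,b)+\eta_1\ge0 .$$

It follows that

$$\begin{aligned}\mathbf E[p_1^t\mid v_2^t=b]&\le\tfrac12(1-q_1)X_1(\tfrac12,b)+q_1\big(X_1(1,b)-U_1(1,b)\big)\\&=\mathbf E[\phi_1(v_1^t)x_1^t\mid v_2^t=b]-q_1\sigma(b)+q_1\eta_1 .\end{aligned}$$

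The analogous bound holds for population 2. Put $\rho_t=\frac58+\eta_1-\mathbf E[p_1^t+p_2^t]$. Adding the two bounds gives

$$\rho_t\ \ge\ \mathbf E\Big[\max_i\phi_i(v_i^t)-\sum_i\phi_i(v_i^t)x_i^t\Big]+\frac{\sigma(1)}{32}\ \ge\ 0 .$$

The quantity in brackets is nonnegative at every profile. Considering one profile at a time gives

$$X_2(1,\tfrac12)\le64\rho_t,\qquad X_1(\tfrac12,1)\le64\rho_t,\qquad X_1(\tfrac12,\tfrac12)+X_2(\tfrac12,\tfrac12)\ge1-6\rho_t. \tag{4}$$

We also have $U_1(1,1)\le\sigma(1)+\frac12X_1(\frac12,1)$. Under $\mathbf D^1$, the bracket at $(\frac12,\frac12)$ has conditional mean at least $\frac{2\lambda}3(1-X_1(\frac12,\frac12))$. So under $\mathbf D^1$,

$$U_1(1,1)\le64\rho_t,\qquad 1-X_1(\tfrac12,\tfrac12)\le3\rho_t/\lambda. \tag{5}$$

**An early round and a late round.** Let $\kappa=10^{-6}$, and suppose the theorem fails. Using superscripts for the instance, $\sum_t(\rho_t^1+\rho_t^2)<2\kappa T^{2/3}$. Let $m=\lfloor T^{2/3}\rfloor$, so that $T^{2/3}/2\le m\le T/2$. Since all terms are nonnegative, there are rounds $t\le m<t'$ with

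$$\rho_t^1+\rho_t^2\le4\kappa,\qquad \rho_{t'}^1+\rho_{t'}^2\le4\kappa T^{-1/3}=120\kappa\lambda\le2\kappa .$$

The bound $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$ gives $\mathrm{KL}(\mathbf D^1\|\mathbf D^2)\le15\lambda^2$. By Pinsker's inequality, the two laws of the bids before round $t$ are within $\sqrt{15m\lambda^2/2}<0.1$ in total variation. With (4), this shows that in round $t$,

$$X_2^{1}(\tfrac12,\tfrac12)+X_1^{2}(\tfrac12,\tfrac12)\ge0.9-24\kappa\ge0.8 .$$

One of the two terms is at least $0.4$. After swapping the names of the populations and of the instances if necessary, it is the first. We work under $\mathbf D^1$ from now on.

**The signal.** Let a target from population 1 and a rival from population 2 both attend rounds $t$ and $t'$. In all other rounds, bidders attend once and their bids are drawn from $\mathbf D^1$. The rival bids $\frac12$ in round $t$. In round $t'$ he bids $\frac12$ if he won in round $t$, and $1$ otherwise.

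We compare the target's utilities $U(1\mid\frac12)$ and $U(1\mid1)$ from Lemma 9. Under truthful bidding, conditioning also on the profile of round $t$ multiplies the conditional mean of a nonnegative quantity, given the profile of round $t'$, by at most $32$. This lets us apply (5) to round $t'$ when the profile of round $t$ is prescribed.

Suppose the target bids $\frac12$ in both rounds. The probability that the rival wins in round $t$ and that she then wins in round $t'$ is at least

$$0.4-32\cdot3\rho_{t'}^1/\lambda\ \ge\ 0.4-11520\kappa\ >\ 0.388 .$$

With value $1$ in round $t'$, she thus earns at least $0.194$ in that round. If her values are $(\frac12,1)$, this behavior is a deviation in round $t'$ alone. Hence $U(1\mid\frac12)\ge0.194-\eta>0.19$.

Suppose instead that she bids $1$ in both rounds. By (4), the rival wins in round $t$ with probability at most $64\rho_t^1$, and she then earns at most $1$ in round $t'$. Otherwise the profile of round $t'$ is $(1,1)$. By (5),

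$$U(1\mid1)\le64\rho_t^1+32\cdot64\rho_{t'}^1\le4352\kappa<0.01 .$$

So $U(1\mid\frac12)-U(1\mid1)>0.18$. Lemma 9 bounds this difference by $8\sqrt\eta\le0.08$, a contradiction. $\square$
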